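# Rigidity of Interpolation Spaces above Order Four and Sharp Regression Rates for Channel Attention Built from a Different Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Li showed that a two-layer ReLU network with channel attention attains the minimax regression rate on the interpolation space of order $s\ge5$, provided that its attention matrix is built from the true covariate law. We ask which other laws can be used instead. The answer depends on how much of a law is encoded in its interpolation space. We study this for even densities on $\mathbb S^{d-1}$ that are bounded above and below. Up to order four, the space never determines the law. Above order four, it determines a generic continuous density exactly. For $s\ge5$ we characterize all densities that are so determined, and the criterion depends on the parity of $d$. With $\nu=(d+2)/2$, a density is determined in odd dimension if and only if it fails to be in $H^{\nu(s-4)}$ *somewhere*, and in even dimension if and only if it fails *everywhere*. We then find the rate exponent of the trained network when the covariates have density $p$ and the attention is built from $q\ne p$. For generic $p$, every such $q$ lowers the effective order from $s$ to at most four. In odd dimension, a single jump in $p$ makes every $q\neq p$ polynomially suboptimal, even if $p/q$ is smooth and equals one near the jump.

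**Index Terms:** Nonparametric Regression, Interpolation Space, Channel Attention, Auxiliary Distribution, Rigidity

## I. Introduction

Fast rates for kernel methods and wide neural networks are usually proved under a source condition, which places the target in a power $\mathcal H_P^s$ of a reproducing kernel Hilbert space (RKHS). This interpolation space is defined through the covariate law $P$. At small orders the dependence on $P$ is mild, and the space is a familiar smoothness class. Much less is known at large orders.

Yang and Li [1] work at orders $s\ge5$. They construct a channel attention matrix for which the neural tangent kernel (NTK) has RKHS exactly $\mathcal H_P^s$, and they prove that gradient descent (GD) attains the minimax rate there. The matrix requires auxiliary samples and kernel powers, both taken under $P$. Their Appendix B notes that a substitute such as a fitted generator would need a separate analysis. This paper asks *which laws can replace $P$ in the construction, and what rate results from the others.*

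**Existing works about interpolation spaces.** Steinwart and Scovel [2] identify the powers of order below one with real interpolation spaces. Karvonen, Santin and Wenzel [3] give such a description for orders between one and two. It follows that a bounded change of density preserves all orders up to two. The closest work we know at higher orders is by Bolin and Kirchner [4]. They compare fractional powers of two elliptic operators with smooth coefficients on a bounded domain, where the obstructions lie on the boundary. In our problem there is no boundary, the coefficient may be rough, and the operator may be nonlocal.

**Related works on regression risk.** Kernel GD with the base kernel is minimax optimal at large orders [5]. Upper bounds for targets outside the RKHS appear in [6]. Ridge regression saturates at order two because of its filter [7], whereas the loss found here comes from the kernel. Zhai et al. [8] estimate kernel powers from unlabeled data, again drawn from the true law. Our lower bound follows the pattern of converse theorems in regularization theory [9].

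**Contribution.** We show that four is the order above which the interpolation space can determine the law, and we characterize the determined laws at every order used in [1]. We convert these results into matching upper and lower rate exponents for the finite network with both layers trained. The parity effect originates in the inverse cosine transform, whose dependence on parity is classical in convex geometry [10], [11]. The idea that nonlocality forces uniqueness is familiar from the fractional Calderón problem [12]. To our knowledge, neither has been connected with source conditions.

**Notations.** Fix $d\ge3$, and let $\omega$ be the uniform law on $\mathbb S=\mathbb S^{d-1}$. Put
$$\nu=\frac{d+2}2,\qquad \beta=\frac{d+2}{d-1},\qquad R_n(t)=n^{-\frac{\beta t}{\beta t+1}} .$$
Let $\mathcal P$ be the set of even densities with respect to $\omega$ that are bounded above and away from zero. The spaces $L^\rho$, $W^{r,\rho}$ and $H^r=W^{r,2}$ consist of **even** functions on $\mathbb S$. The Sobolev index of $f\in L^2$ is $\gamma(f)=\sup\{r\ge0:f\in H^r\}$. We write $\|f\|_p^2=\int f^2p\,d\omega$, and $\|\cdot\|_n$ for the root mean square over the training sample. Constants may depend on the fixed densities and model parameters, but not on $n,m,N$.

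## II. Problem Setup

### A. Two-Layer Neural Network

We observe $y_i=f^*(x_i)+w_i$ for $i\le n$. The $x_i$ are i.i.d. with density $p\in\mathcal P$, and the independent noises are $\mathcal N(0,\sigma_0^2)$ with $\sigma_0>0$. The network of [1] is
$$f(\mathbf W,\mathbf a,x)=m^{-1/2}(\mathbf Wx)_+^\top\mathbf A\,\mathbf a ,$$
where $\mathbf A\in\mathbb R^{m\times m}$ is a fixed attention matrix. The rows of $\mathbf W(0)$ are i.i.d. $\mathcal N(0,\kappa^2I_d)$ with $\kappa\in(0,1)$, and $\mathbf a(0)=0$. After $k$ steps of GD, we write $f_k$ for the network and $\Phi_k(x)=m^{-1/2}(\mathbf W(k)x)_+$ for its features.

### B. Kernel and Target Function

For $\mathbf w\sim\mathcal N(0,\kappa^2I_d)$, the base kernel is
$$K(x,y)=\mathbb E(\mathbf w\cdot x)_+(\mathbf w\cdot y)_+=\tfrac14\mathbb E|\mathbf w\cdot x||\mathbf w\cdot y|+\tfrac{\kappa^2}4\,x\cdot y. \tag{1}$$
For a law $P$, let $T_Pf=\int K(\cdot,y)f(y)\,dP(y)$. Let $\lambda_j$ be its positive eigenvalues and $e_j=\lambda_j^{-1}T_Pe_j$ the orthonormal eigenfunctions, which this formula defines on all of $\mathbb S$. Set
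$$\mathcal H_P^t=\Big\{\sum_jc_je_j:\ \sum_jc_j^2\lambda_j^{-t}<\infty\Big\},\qquad K_P^{(t)}(x,y)=\sum_j\lambda_j^te_j(x)e_j(y).$$
We use a density as the subscript when there is one. The operator $T_\omega$ is injective on even functions, and $L$ denotes its inverse there.

Fix $s\ge5$, which is the exponent called $s'$ in [1]. The target $f^*$ lies in the unit ball of $\mathcal H_p^s$, where the minimax rate is $R_n(s)$ [5].

The attention matrix is that of [1], except that it is built from a density $q\in\mathcal P$:
$$\mathbf A=\frac1{N^2}\sum_{i,j\le N}K_q^{((s-3)/2)}(x_i',x_j')\,\Phi_0(x_i')\Phi_0(x_j')^\top .$$
The auxiliary points $x'_i$ are i.i.d. with density $q$ and independent of everything else. The limiting NTK is $J=K_q^{(s)}$. Throughout,
$$g=p/q,\qquad t^*=\sup\{t\le s:\ \mathcal H_p^s\subseteq\mathcal H_q^t\}.$$
We call $t^*$ the *effective order*.

## III. Main Results

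### A. Interpolation Spaces of Two Laws

The first theorem describes three ranges of orders. Nothing is required up to order two. Between two and four, only the ratio $g$ matters. Above four, the density $p$ itself must be regular.

**Theorem III.1.** Let $p\ne q$ belong to $\mathcal P$, and let $0\le t\le s$.

(a) If $t\le2$, then $\mathcal H_p^t=\mathcal H_q^t$.

(b) If $2<t\le4$, then $\mathcal H_p^s\subseteq\mathcal H_q^t$ if and only if $g\in H^{\nu(t-2)}$.

Now let $t>4$. If $t\le4+1/\beta$, assume also that $Lg$ is bounded, as it is for $g\in C^{d+3}$.

(c) For odd $d$, $\mathcal H_p^s\subseteq\mathcal H_q^t$ if and only if
$$g\in H^{\nu(t-2)}\quad\text{and}\quad p\in H^{\nu(t-4)}. \tag{2}$$

(d) For even $d$, the inclusion implies that $g\in C^1$ and that (2) holds locally on $\{\nabla g\ne0\}$. Conversely, the inclusion holds if $g\in H^{\nu(t-2)}$ and $p$ is locally in $H^{\nu(t-4)}$ on a neighborhood of $\operatorname{supp}\nabla g$.

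For $t>4+1/\beta$, and in particular for $t=s$, the sufficient conditions in (c) and (d) give $\mathcal H_p^t=\mathcal H_q^t$.

**Technical roadmap for the inclusion result.** Part (a) is known and is included for comparison. Part (b) follows from $T_pf=T_q(gf)$. Above order four, the inclusion lets us write $q$ locally as a quotient of two functions, each up to one derivative smoother than $q$ is known to be. Repeating this step gives (2).

We say that $p$ is *determined at order $t$* if no other antipodally symmetric probability measure, with or without a density, has the space $\mathcal H_p^t$. We call $p$ *totally rough* if $H^\epsilon\cap pH^\epsilon=\{0\}$ for every $\epsilon>0$.

**Theorem III.2.** Let $p\in\mathcal P$.

(a) The density $p$ is not determined at any order $t\le4$.

(b) If $p$ is totally rough, it is determined at every order $t>4$. Totally rough densities form a dense $G_\delta$ among the continuous densities in $\mathcal P$, in the uniform norm.

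(c) Let $t>4+1/\beta$. For odd $d$, $p$ is determined at order $t$ if and only if $p\notin H^{\nu(t-4)}$. For even $d$, it is determined if and only if there is no nonempty open $U$ with $p\in H^{\nu(t-4)}_{\rm loc}(U)$.

### B. Regression Risk of the Attention Network

The next theorem shows that the effective order gives the rate exponent, even if the stopping time is chosen with knowledge of $f^*$.

**Theorem III.3.** Fix $p,q\in\mathcal P$, a learning rate $\eta\in(0,1)$ and $\alpha\ge s/2$. Let $m,N\ge n^{4\alpha+3}$, and train both layers as in Section IV.

(a) Suppose that $2\le t\le s$ and $\mathcal H_p^s\subseteq\mathcal H_q^t$. Put $k=\lceil n^{\beta s/(\beta t+1)}\rceil$. For every $\delta\in(0,1)$, all large $n$ and every $f^*$ in the unit ball of $\mathcal H_p^s$, with probability at least $1-\delta$,
$$\|f_k-f^*\|_p^2\le C\delta^{-1}R_n(t).$$

(b) Suppose that $t^*<t\le s$. There is a fixed $f^*$ in that ball such that
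$$\limsup_{n\to\infty}\ \Pr\Big[\min_{k\le n^\alpha}\|f_k-f^*\|_p^2>R_n(t)\Big]=1 .$$

**Technical roadmap for the risk result.** The network stays uniformly close to kernel GD with $J$. Late iterates contain too much noise to be accurate, and early iterates have small norm in $\mathcal H_q^s$. Accurate early iterates for every $n$ therefore force $f^*$ to be smooth in the scale of $q$.

**Corollary III.4.** Let $q\ne p$. The effective order takes the values in the last four rows of Table I. In every dimension, if $\gamma(g)\ge d+2$ and $Lg$ is not bounded, then $4\le t^*\le4+1/\beta$.

**Table I.** The effective order $t^*$. The rate exponent is $\beta t^*/(\beta t^*+1)$.

| Result | Assumptions | Effective order |
|---|---|---|
| Yang and Li [1] | $q=p$ | $s$ |
| This paper | $\gamma(g)<d+2$ | $2+\gamma(g)/\nu$ |
| This paper | $p$ totally rough, any $q\ne p$ | $\min\{4,\ 2+\gamma(g)/\nu\}$ |
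| This paper | $d$ odd, $q\ne p$, $Lg$ bounded | $\min\{s,\ 2+\gamma(g)/\nu,\ 4+\gamma(p)/\nu\}$ |
| This paper | $d$ even, $g$ smooth, $p$ smooth near $\operatorname{supp}\nabla g$ | $s$ |

**Comparison of odd and even dimensions.** Fix a unit vector $v$, and let $p\propto1+\mathbb 1\{|v\cdot x|>1/2\}$, so that $\gamma(p)=1/2$. Let $q=p/g\in\mathcal P$, where $g$ is smooth, nonconstant and equal to one on $\{|v\cdot x|\ge1/4\}$. We may take $g$ arbitrarily close to one. For even $d$, the network is minimax optimal for every $s$. For odd $d$, we have $t^*=4+1/(d+2)$, so the rate exponent is $(4d+9)/(5d+8)$ however large $s$ is.

**Comparison with [1].** The assumption $q=p$ of [1] is necessary for a generic continuous density, at every order that paper allows. On the other hand, if $p\in H^{\nu(s-2)}$, then the uniform law can serve as $q$. Its kernel powers are explicit spherical harmonic series, so no access to $P$ is needed.

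**Scope.** We treat fixed densities in $\mathcal P$. Nonsymmetric laws, and laws $q$ that approach $p$ as $n$ grows, are not covered. The exact value of $t^*$ is left open in two situations: the last case of Corollary III.4, and, for even $d$, when the singularities of $p$ meet the boundary of $\{\nabla g\ne0\}$. Neither affects Theorem III.2. The conditions on $m$ and $N$ are not optimized.

## IV. Training by Gradient Descent

We use the simultaneous updates of [1]. With residuals $u_i(k)=f_k(x_i)-y_i$, they are
$$\mathbf a(k+1)=\mathbf a(k)-\frac\eta n\sum_iu_i(k)\,\mathbf A\Phi_k(x_i),$$
$$\mathbf w_r(k+1)=\mathbf w_r(k)-\frac{\eta\,[\mathbf A\mathbf a(k)]_r}{n\sqrt m}\sum_iu_i(k)\,\mathbb 1\{\mathbf w_r(k)\cdot x_i\ge0\}\,x_i .$$
We compare the network with the kernel iteration that starts at $h_0=0$ and follows
$$h_{k+1}=h_k-\frac\eta n\sum_i\big(h_k(x_i)-y_i\big)J(\cdot,x_i).$$

## V. Roadmap of Proofs

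**Key technical results on the spaces.** The first lemma computes the kernel of $L$ away from the diagonal. It is the source of the parity effect.

**Lemma V.1.** The operator $L$ is the restriction to even functions of an invertible, rotation-invariant, elliptic pseudodifferential operator of order $2\nu$. For even $d$, $L$ is a polynomial of degree $\nu$ in the spherical Laplacian. If $f$ is smooth, even and zero near $\pm x$, then for a constant $c>0$,
$$Lf(x)=\int\varkappa(x\cdot y)f(y)\,d\omega(y),\qquad \varkappa(z)=\frac c{\Gamma(-\nu)}\,{}_2F_1\Big(\frac{d+1}2,\frac{d+1}2;\frac12;z^2\Big). \tag{3}$$
For odd $d$, $\varkappa$ has no zero in $(-1,1)$.

The second lemma gains one derivative for the bilinear form
$$B(g,f)=L(gf)-gLf-fLg .$$

**Lemma V.2.** For $r\ge0$ and $2\le\rho<\infty$, $B$ is bounded from $W^{2\nu+r,\rho}\times W^{2\nu+r,\rho}$ to $W^{r+1,\rho}$.

These lemmas give the two directions above order four.

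**Proposition V.3 (necessity).** Let $p\ne q$ and $t>4$. Suppose that $\mathcal H_q^t$ contains every even eigenfunction of $T_p$. Then $g\in H^{2\nu}$, and the following hold.

(i) The density $p$ is not totally rough.

(ii) If $t>4+1/\beta$, then $Lg$ is bounded.

(iii) If $Lg$ is bounded, then (2) holds locally on $\Omega$. Here $\Omega=\mathbb S$ for odd $d$, and $\Omega=\{\nabla g\ne0\}$ for even $d$.

**Proposition V.4 (sufficiency).** Let $t>4$ and $g\in H^{\nu(t-2)}$, with $Lg$ bounded. Let $p\in H^{\nu(t-4)}_{\rm loc}(U)$, where either $U=\mathbb S$, or $d$ is even and $U$ is an open set containing $\operatorname{supp}\nabla g$. If $t>4+1/\beta$, then $\mathcal H_p^t=\mathcal H_q^t$. Otherwise $\mathcal H_p^5\subseteq\mathcal H_q^t$.

**Key technical results on training.** Write $\|\cdot\|_J$ for the norm of $\mathcal H_q^s$, and put
$$\mathcal K(\tau)=\min_h\big\{\|f^*-h\|_p^2+\tau\|h\|_J^2\big\}.$$
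The next two lemmas hold in the setting of Theorem III.3, uniformly over the target ball.

**Lemma V.5.** With probability $1-o(1)$, $\max_{k\le n^\alpha}\|f_k-h_k\|_\infty\le1/n$.

**Lemma V.6.** Let $t\ge2$, $D\asymp n^{1/(\beta t+1)}$, $\bar k=\lceil D^{\beta s}\rceil$ and $\tau=1/\bar k$. There is a random variable $Z\ge0$ with $\mathbb EZ\lesssim\mathcal K(\tau)+D/n$ such that, with probability $1-o(1)$:

(i) $\|h_{\bar k}-f^*\|_p^2\lesssim Z$;

(ii) $\tau\|h_k\|_J^2\lesssim Z$ for all $k\le\bar k$;

(iii) $\|h_k-f^*\|_p^2\ge c_0D/n$ for all $\bar k\le k\le n^\alpha$.

The constant $c_0>0$ does not depend on the choice of $D$.

## VI. Conclusion

At the orders used by covariance-based channel attention, the interpolation space of a generic continuous even density identifies that density. In odd dimension, a single jump is enough for this. Attention built from any other fixed density in $\mathcal P$ then loses a power of $n$. For sufficiently smooth densities, the uniform law works as well as the true one.

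## Appendix A. Mathematical Tools

**(T1) Products and reciprocals** [13, Chs. 4–5]. For $r\ge0$, the space $H^r\cap L^\infty$ is an algebra. It contains $1/f$ whenever it contains $f$ and $\inf f>0$. If $r>(d-1)/2$, then $H^r\subset C^0$ and $H^r\cdot H^{r'}\subseteq H^{r'}$ for $0\le r'\le r$. Local versions follow by using cutoffs. For $2\le\rho<\infty$, $W^{2\nu,\rho}\subset C^1$ is an algebra closed under reciprocals of positive elements. Also $W^{1,d}\subset C^0$.

**(T2) Functions of the Laplacian** [14]. Let $\Lambda=(-\Delta+(d-2)^2/4)^{1/2}$. Let $\phi$ be smooth on $[0,\infty)$, with $\phi(z)\asymp(1+z)^{2\nu}$ and $|\phi^{(j)}(z)|\le C_j(1+z)^{2\nu-j}$. Then $\phi(\Lambda)$ is an elliptic operator in $OPS^{2\nu}_{1,0}$. It is an isomorphism $W^{r+2\nu,\rho}\to W^{r,\rho}$ for $1<\rho<\infty$, and it satisfies local elliptic regularity.

**(T3) Kato–Ponce inequality** [15], [16, §3.6]. For $L\in OPS^{2\nu}_{1,0}$ and $1<\rho<\infty$,
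$$\|L(fh)-fLh\|_{L^\rho}\lesssim\|f\|_{C^1}\|h\|_{W^{2\nu-1,\rho}}+\|f\|_{W^{2\nu,\rho}}\|h\|_\infty .$$

**(T4) Two classical formulas.** Let $a>0$, and let $(\cdot)_j$ denote the rising factorial. On spherical harmonics of degree $2j$, the kernel $|x\cdot y|^a$ acts by the multiplier [10]
$$\frac{\Gamma(d/2)\Gamma(\frac{a+1}2)}{\sqrt\pi}\cdot\frac{(-1)^j(-a/2)_j}{\Gamma(j+\frac{d+a}2)} .$$
Standard normal variables $X,Y$ with correlation $z$ satisfy [17]
$$\mathbb E|XY|^a=\frac{2^a}\pi\,\Gamma\Big(\frac{a+1}2\Big)^2\,{}_2F_1\Big(-\frac a2,-\frac a2;\frac12;z^2\Big).$$

**(T5) Initialization** [1, Theorem C.9 and Appendix E, applied to the law $q$]. For large $n$ and $m\ge n$, the following hold with probability $1-O(1/n)$: $\sup_x|\Phi_0(x)|\le1$, $\|\mathbf A\|\le1$, and
$$\zeta:=\sup_{x,y}\big|\Phi_0(x)^\top\mathbf A^2\Phi_0(y)-J(x,y)\big|\lesssim\sqrt{\frac{\log m}m}+\sqrt{\frac{\log n}N}.$$
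These statements do not involve the training data.

## Appendix B. Detailed Proofs

### A. Basic Definitions and Facts

For a symmetric law, $T_P$ preserves parity. By (1), it maps odd functions to linear functions. Thus, for $p\in\mathcal P$, $\mathcal H_p^t$ is the direct sum of all linear functions and an even part $X_p^t$. It suffices to compare the even parts.

The even part of $K$ is continuous and strictly positive. By Jentzsch's theorem, the top even eigenvalue of $T_P$ is simple and has a strictly positive continuous eigenfunction. For $T_p$ we call this eigenfunction $e$.

On even functions, $T_pf=T_\omega(pf)$, and the inverse of $T_p$ is $L_p=p^{-1}L$. Lemma V.1 gives $X_p^0=L^2$ and $X_p^2=H^{2\nu}$, with equivalent norms. Domains of powers of a positive self-adjoint operator form a complex interpolation scale. Hence
$$X_p^t=H^{\nu t}\quad(0\le t\le2),\qquad X_p^{t+2}=T_pX_p^t,\qquad T_pf=T_q(gf). \tag{4}$$
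With $j_0=\lfloor t/2\rfloor$, it follows that
$$F\in X_p^t\iff L_p^jF\in H^{2\nu}\text{ for }0\le j<j_0,\ \text{ and }\ L_p^{j_0}F\in H^{\nu(t-2j_0)}. \tag{5}$$

Let $\mathcal E$ be the linear span of the even eigenfunctions of $T_p$. It is dense in $X_p^2=H^{2\nu}$, hence in $L^d$. Since $L\mathcal E=p\mathcal E$, it is also a dense subspace of $W^{2\nu,d}$.

The eigenvalues of $T_\omega$ satisfy $\lambda_j\asymp j^{-\beta}$ by Lemma V.1. The same holds for every density in $\mathcal P$ by the min–max principle.

**Lemma B.1.** Let $p\in H^r_{\rm loc}(U)$ with $r\ge0$. Then $\mathcal E\subset H^{2\nu+r}_{\rm loc}(U)$, and $X_p^a\subset H^{\nu a}_{\rm loc}(U)$ whenever $0\le\nu a\le r+1$.

*Proof.* An eigenfunction $f$ is bounded and solves $Lf=\lambda^{-1}pf$. If $f\in H^{r'}_{\rm loc}(U)$, then (T1) and (T2) give $f\in H^{2\nu+\min\{r,r'\}}_{\rm loc}(U)$. Iterating proves the first claim.

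For $a\le2$, the second claim is (4). For $a>2$, we have $r>2\nu-1>(d-1)/2$ and $\nu(a-2)\le r$. So $p$ multiplies $H^{\nu(a-2)}_{\rm loc}(U)$ into itself. The claim follows by induction from $X_p^a=T_\omega(pX_p^{a-2})$. ∎

### B. Proofs for the Main Results

**Proof of Theorem III.1.** Part (a) is (4).

For (b), (4) shows that the inclusion is equivalent to $gX_p^{s-2}\subseteq H^{\nu(t-2)}$. Since $X_p^{s-2}\subseteq H^{2\nu}$, the condition $g\in H^{\nu(t-2)}$ suffices by (T1). It is necessary because $g=(ge)/e$ and $1/e\in H^{2\nu}$.

The remaining statements are Propositions V.3 and V.4. Note that for $t>4+1/\beta$ we have $\nu(t-4)>(d-1)/2$, so $g\in H^{\nu(t-2)}$ makes $Lg$ bounded. ∎

**Proof of Theorem III.2.** **Outline:** Reduce to competitors in $\mathcal P$, apply the two propositions, and finish with a category argument.

For (a), take any smooth, positive, even, nonconstant $g$, scaled so that $q=p/g$ is a density. For $2<t\le4$, (4) gives $X_p^t=T_q(gH^{\nu(t-2)})=X_q^t$. The case $t\le2$ is immediate.

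Now let $t>4$, and let $Q$ be a symmetric law with $\mathcal H_Q^t=\mathcal H_p^t$. Every even element of this space has the forms $T_Qf'$ and $T_pf$, with $f,f'$ even and continuous. All even multipliers of $K$ are nonzero, so $f'\,dQ=fp\,d\omega$. Taking the element to be the positive eigenfunction of $T_Q$ shows that $Q$ has a bounded density. Taking it to be $e$ shows that this density is bounded below. So the density of $Q$ lies in $\mathcal P$.

Proposition V.3(i) now gives the first claim of (b). Parts (ii) and (iii) of that proposition give the "if" statements of (c), because $\Omega$ is nonempty when $q\ne p$. For the "only if" statements, choose $g$ as in (a), with $\operatorname{supp}\nabla g\subset U\cup(-U)$ when $d$ is even, and apply Proposition V.4.

It remains to prove genericity. The continuous densities in $\mathcal P$ form a Baire space. Let $\mathcal F_k$ be the set of those $p$ for which some $u$ satisfies
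$$\|u\|_{L^2}=1,\qquad\|u\|_{H^{1/k}}+\|pu\|_{H^{1/k}}\le k .$$
The totally rough densities are the complement of $\bigcup_k\mathcal F_k$. Each $\mathcal F_k$ is closed by Rellich's theorem.

Suppose that $p$ is interior to $\mathcal F_k$. Fix a unit vector $v$, and put $\chi_j(x)=\cos(j\,v\cdot x)$. For small $\delta>0$, the densities $p_j=p+\delta(\chi_j-\int\chi_j\,d\omega)$ all lie in $\mathcal F_k$, with witnesses $u_j$. Along a subsequence, $u_j\to u$ and $p_ju_j$ converge in $L^2$. Hence $\chi_ju$ converges in $L^2$. By the Riemann–Lebesgue lemma, $\chi_ju$ tends weakly to zero while its squared norm tends to $1/2$. This is a contradiction. ∎

**Proof of Theorem III.3.** **Outline:** Express smoothness through $\mathcal K$, and use Lemma V.6 in both directions.

Let $c_j$ be the coefficients of $f^*$ in the eigenbasis of $T_q$, with eigenvalues $\lambda_j$. Since $\|\cdot\|_p\asymp\|\cdot\|_q$,
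$$\mathcal K(\tau)\asymp\sum_jc_j^2\,\frac\tau{\tau+\lambda_j^s}. \tag{6}$$

(a) The inclusion is bounded by the closed graph theorem. So (6) gives $\mathcal K(\tau)\lesssim\tau^{t/s}$, uniformly over the ball. Take $D=n^{1/(\beta t+1)}$, so that $\mathbb EZ\lesssim R_n(t)$. Lemma V.6(i), Markov's inequality and Lemma V.5 prove the claim.

(b) Decreasing $t$ strengthens the claim, so assume $t<s$. Fix $t'\in(t^*,t)$, and choose $f^*$ in the ball with $f^*\notin\mathcal H_q^{t'}$. Suppose the claim fails for this target. Then for some $\epsilon>0$ and all large $n$, with probability at least $\epsilon$, some $k\le n^\alpha$ has $\|f_k-f^*\|_p^2\le R_n(t)$.

Take $D=(5/c_0)n^{1/(\beta t+1)}$, and let $\tau_n$ be the corresponding $\tau$, so that $\tau_n^{t/s}\asymp R_n(t)$. For large $n$, the event above, the events of Lemmas V.5 and V.6, and $\{Z\le2\mathbb EZ/\epsilon\}$ have a common point. At that point $\|h_k-f^*\|_p^2\le4R_n(t)$, so Lemma V.6(iii) forces $k<\bar k$. Use $h_k$ in the definition of $\mathcal K$ and apply Lemma V.6(ii). For $\tau=\tau_n$ this gives
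$$\mathcal K(\delta\tau)\le C\big(\tau^{t/s}+\delta\,\mathcal K(\tau)\big)\qquad\text{for all }0<\delta\le1. \tag{7}$$

The function $\mathcal K$ is nondecreasing, $\mathcal K(2\tau)\le2\mathcal K(\tau)$, and $\tau_{n+1}/\tau_n\to1$. Hence (7) holds, with a larger $C$, for all $\tau$ up to some $\tau_0>0$. Since $t<s$, we can fix $\delta<1$ with $C\delta\le\delta^{t/s}/2$. The ratios $M_j=\mathcal K(\delta^j\tau_0)/(\delta^j\tau_0)^{t/s}$ then satisfy $M_{j+1}\le C\delta^{-t/s}+M_j/2$, so they are bounded.

Thus $\mathcal K(\tau)\lesssim\tau^{t/s}$, and (6) gives $\sum_{\lambda_j\le\lambda}c_j^2\lesssim\lambda^t$. Summing over dyadic $\lambda$ yields $f^*\in\mathcal H_q^{t'}$, a contradiction. ∎

**Proof of Corollary III.4.** The first new row follows from Theorem III.1(a,b), and the second from these parts and Proposition V.3(i). The last two rows follow from Theorem III.1(b–d). The final bounds follow from Theorem III.1(b) and Proposition V.3(ii). ∎

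### C. Proofs of the Key Results on the Spaces

**Proof of Lemma V.1.** For $a\in\mathbb C$, let $M_a$ act on harmonics of degree $2j$ by
$$\mu_a(j)=\Big[\frac{(-a/2)_j}{\Gamma(j+\frac{d+a}2)}\Big]^2 .$$
For $a>0$, square the operator with kernel $|x\cdot y|^a$. The resulting kernel is $\int|u\cdot x|^a|u\cdot y|^a\,d\omega(u)$. This equals the Gaussian moment in (T4) divided by the radial moment $2^a\Gamma(a+d/2)/\Gamma(d/2)$. Comparing with the multipliers in (T4) gives, for even $f$,
$$M_af(x)=\frac1{\Gamma(d/2)\Gamma(a+d/2)}\int{}_2F_1\Big(-\frac a2,-\frac a2;\frac12;(x\cdot y)^2\Big)f(y)\,d\omega(y). \tag{8}$$
By (1), $T_\omega$ is a positive multiple of $M_1$ on even functions. The product $\mu_1(j)\mu_{-d-1}(j)$ is a positive constant independent of $j$. Hence $L$ is a positive multiple of $M_{-d-1}$.

Let $f$ be smooth and zero near $\pm x$. The left side of (8) is entire in $a$, since each $\mu_a(j)$ is entire and grows polynomially in $j$, locally uniformly in $a$. The right side is entire, since $(x\cdot y)^2$ stays away from one on the support of $f$. Setting $a=-d-1$ gives (3). The hypergeometric series there has positive coefficients, and $1/\Gamma(-\nu)\ne0$ for odd $d$.

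On degree $2j$, $\Lambda$ has eigenvalue $z=2j+\nu-2$, and $L$ has eigenvalue proportional to
$$\Big[\Gamma\big(\tfrac{z+1+\nu}2\big)\Big/\Gamma\big(\tfrac{z+1-\nu}2\big)\Big]^2 .$$
By Stirling's expansion, this function satisfies the hypotheses of (T2), after a modification on a bounded set that preserves its values at even degrees. For integer $\nu$, the displayed expression equals $4^{-\nu}\prod_{i=0}^{\nu-1}\big(z^2-(1-\nu+2i)^2\big)$. This is a polynomial of degree $\nu$ in $z^2$. ∎

**Proof of Lemma V.2.** By density we may take $g$ and $f$ smooth. Let $r=0$. The bound in $L^\rho$ follows from (T1). Every infinitesimal rotation $\partial$ preserves evenness and commutes with $L$, so
$$\partial B(g,f)=B(\partial g,f)+B(g,\partial f). \tag{9}$$
Now
$$B(\partial g,f)=\big[L(f\,\partial g)-fL\,\partial g\big]-\partial g\,Lf .$$
By (T3) with $h=\partial g$ and the embedding $W^{2\nu,\rho}\subset C^1$, its $L^\rho$ norm is at most $C\|f\|_{W^{2\nu,\rho}}\|g\|_{W^{2\nu,\rho}}$. The other term of (9) is symmetric. The rotations span each tangent space, which proves the case $r=0$. Iterating (9) gives every integer $r$, and bilinear complex interpolation gives the rest. ∎

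**Proof of Proposition V.3.**

*Step 1: a quotient formula for $q$.* For $f\in\mathcal E$, we have $T_q(gf)=T_pf\in\mathcal E\subset X_q^t$. So $gf\in X_q^{t-2}\subset H^{2\nu}$, and taking $f=e$ gives $g\in H^{2\nu}$. Define
$$v_f=L_q(gf)\in X_q^{t-4},\qquad z_f=v_f-g^2L_pf .$$
Here $L_pf\in\mathcal E$, and
$$qz_f=L(gf)-gLf=B(g,f)+fLg. \tag{10}$$
The term $Lg$ may be as rough as $q$, so we eliminate it. Put
$$V_f=ez_f-fz_e,\qquad Y_f=eB(g,f)-fB(g,e).$$
Then (10) gives
$$Y_f=qV_f. \tag{11}$$

*Step 2: proof of (i).* Let $\epsilon=\min\{1,\nu(t-4)\}$. Lemma V.2 gives $Y_f\in H^1$, while (4) and (T1) give $V_f/g\in H^\epsilon$. Suppose that $p$ is totally rough. Since $Y_f=p\,(V_f/g)$, we get $V_f=0$ for all $f\in\mathcal E$. By (10),
$$L(gf)-gLf=af,\qquad a=qz_e/e\in L^2 .$$
This identity extends to all $f\in H^{2\nu}$ by density. Since $L$ is symmetric, $\int af^2\,d\omega=0$ for all such $f$, and so $a=0$. Taking $f=1$ gives $Lg=(L1)g$. Thus $g$ is a top even eigenfunction of $T_\omega$, and it must be constant. This contradicts $p\ne q$.

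*Step 3: proof of (ii).* In this range $v_e$ is bounded, by (4) and (T1). So $ge=T_\omega(qv_e)\in W^{2\nu,d}$, and hence $g\in W^{2\nu,d}$. Lemma V.2 makes $B(g,e)$ continuous. Then (10) with $f=e$ shows that $Lg$ is bounded.

From now on, assume that $Lg$ is bounded. Then $g\in W^{2\nu,d}$, every $Y_f$ is continuous, and $v_e$ is bounded by (10).

*Step 4: for each $x\in\Omega$, some $f\in\mathcal E$ has $Y_f(x)\ne0$.* The formula for $Y_f(x)$ defines a continuous functional of $f\in W^{2\nu,d}$, and $\mathcal E$ is dense in that space. So it suffices to find a smooth even $f$ with $f(x)=0$ and $B(g,f)(x)\ne0$.

Let $d$ be odd, and let $f$ vanish near $\pm x$. For smooth $g$, (3) gives
$$B(g,f)(x)=\int\varkappa(x\cdot y)\big(g(y)-g(x)\big)f(y)\,d\omega(y).$$
Both sides are continuous in $g\in W^{2\nu,d}$, so the formula holds for our $g$. Since $\varkappa$ has no zero and $g$ is continuous and nonconstant, some $f$ makes the integral nonzero.

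Let $d$ be even. Choose a smooth even $\xi$ with $\xi(x)=0$ and $\nabla\xi(x)=\nabla g(x)$, and put $f=\xi^{2\nu-1}$. For smooth $\tilde g$, the product $(\tilde g-\tilde g(x))f$ vanishes to order $2\nu$ at $x$. Only the principal part of $L$ contributes there, so
$$B(\tilde g,f)(x)=c\,|\nabla\xi(x)|^{2\nu-2}\,\nabla\xi(x)\cdot\nabla\tilde g(x),\qquad c\ne0 .$$
By continuity, $B(g,f)(x)=c|\nabla g(x)|^{2\nu}\ne0$.

*Step 5: proof of (iii).* In this step all Sobolev spaces are local on $\Omega$. Suppose that $0\le r<\nu(t-4)$ and
$$p,q\in H^r,\qquad g\in H^{2\nu+r}. \tag{12}$$
This holds for $r=0$. We prove (12) with $r'=\min\{r+1,\nu(t-4)\}$ in place of $r$.

Lemma B.1 gives $\mathcal E\subset H^{2\nu+r}$. Applied to $q$, it gives $v_f\in X_q^{r'/\nu}\subset H^{r'}$. Hence $V_f\in H^{r'}$. Lemma V.2 gives $Y_f\in H^{r+1}$. That lemma applies directly when $\Omega=\mathbb S$, and after a cutoff when $d$ is even, because $B$ is then local.

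Fix $x\in\Omega$ and take $f$ from Step 4. By (11), near $x$ both $Y_f$ and $V_f$ are bounded, of constant sign and bounded away from zero. By (T1), $q=Y_f/V_f\in H^{r'}$ near $x$. Therefore $q$ and $p=gq$ belong to $H^{r'}$ on $\Omega$.

Finally, $L(ge)=qv_e$ is a product of bounded functions in $H^{r'}$. So $ge\in H^{2\nu+r'}$. Lemma B.1 now gives $e\in H^{2\nu+r'}$, and hence $g\in H^{2\nu+r'}$. After finitely many steps, (12) holds with $r=\nu(t-4)$. ∎

**Proof of Proposition V.4.** Put $r=\nu(t-4)$, and note that $q=p/g\in H^r_{\rm loc}(U)$. Take $F\in X_p^t$ if $t>4+1/\beta$, and $F\in X_p^5$ otherwise. Set $f=L_pF$ and $u=L_pf$. In both cases $u$ is bounded and lies in $X_p^{t-4}$.

Lemma B.1 and (T1) give $Lf=pu\in H^r_{\rm loc}(U)\cap L^\infty$. So $f$, and with it $L_qF=gf$, belongs to $H^{2\nu+r}_{\rm loc}(U)\cap W^{2\nu,d}$. Thus $L(gf)\in H^r_{\rm loc}(U)$. This function is also bounded, since it equals $gLf+fLg+B(g,f)$. Hence $L_q^2F\in H^r_{\rm loc}(U)$.

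For $2\nu\le r'\le r$, (T1) shows that $L_q$ maps $H^{r'}_{\rm loc}(U)$ into $H^{r'-2\nu}_{\rm loc}(U)$. Therefore the conditions (5) for $q$ hold on $U$.

If $U\ne\mathbb S$, then $L$ is local, and $g$ is locally constant outside $\operatorname{supp}\nabla g$. On that open set $L_q^jF=g^jL_p^jF$, so (5) for $q$ follows from (5) for $p$. The two open sets cover $\mathbb S$, and so $F\in X_q^t$.

For $t>4+1/\beta$, the hypotheses are symmetric in $p$ and $q$ by (T1). This gives the reverse inclusion. ∎

### D. Proofs of the Key Results on Training

**Proof of Lemma V.5.** We have $|f^*|\le1$ and $|J|\le1$. Put $b=\sigma_0+3$. Work on the event of (T5) intersected with $\{\|y\|_n\le b-1\}$, which has probability $1-o(1)$.

Suppose that $\|u(j)\|_n\le b$ and $\sup|\Phi_j|\le2$ for all $j\le k$, where $k+1\le n^\alpha$. For $j\le k$, the updates and the Lipschitz property of ReLU give
$$|\mathbf a(j+1)|\le2b(j+1),\qquad\sup_x|\Phi_{j+1}(x)-\Phi_j(x)|\le b|\mathbf a(j)|/m .$$
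Hence $\sup|\Phi_j-\Phi_0|\lesssim n^{2\alpha}/m$ for $j\le k+1$. It follows that
$$\begin{aligned}f_{j+1}-f_j&=\Phi_j^\top\mathbf A\big(\mathbf a(j+1)-\mathbf a(j)\big)+(\Phi_{j+1}-\Phi_j)^\top\mathbf A\,\mathbf a(j+1)\\&=-\frac\eta n\sum_iu_i(j)J(\cdot,x_i)+E_j,\end{aligned}$$
where $\|E_j\|_\infty\le\varepsilon:=C(\zeta+n^{2\alpha}/m)=o(n^{-2\alpha-1})$.

The kernel update is nonexpansive in $\|\cdot\|_n$, so $\|f_j-h_j\|_n\le j\varepsilon$ for $j\le k+1$. Substituting this into the two recursions gives $\|f_j-h_j\|_\infty\le j^2\varepsilon\le1/n$. The residual of $h_{k+1}$ has empirical norm at most $\|y\|_n$. So the induction hypotheses hold at $k+1$. ∎

**Proof of Lemma V.6.** Write $J_x=J(\cdot,x)$. On $\mathcal H_q^s$, let
$$\Sigma=\int J_x\otimes J_x\,p(x)\,d\omega(x),\qquad\Sigma_n=\frac1n\sum_iJ_{x_i}\otimes J_{x_i}.$$
As a quadratic form, $\Sigma$ is comparable to the same operator under $q$. So its eigenvalues are of order $j^{-\beta s}$, and $\operatorname{tr}\Sigma(\Sigma+\tau)^{-1}\lesssim D$. With $(\lambda_j,e_j)$ the eigenpairs of $T_q$,
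$$\langle J_x,(\Sigma+\tau)^{-1}J_x\rangle\lesssim\sum_j\frac{\lambda_j^s}{\lambda_j^s+\tau}e_j(x)^2\le\tau^{-1/s}K(x,x)\lesssim D^\beta .$$
The mean squared Hilbert–Schmidt norm of $(\Sigma+\tau)^{-1/2}(\Sigma_n-\Sigma)(\Sigma+\tau)^{-1/2}$ is therefore $O(D^{\beta+1}/n)$. This is $o(1)$ because $t\ge2$. Hence, with probability $1-o(1)$,
$$|\langle v,(\Sigma_n-\Sigma)v\rangle|\le\tfrac14\langle v,(\Sigma+\tau)v\rangle\qquad\text{for all }v. \tag{13}$$

Let $h$ attain $\mathcal K(\tau)$. Put
$$\xi=\frac1n\sum_i\big(y_i-h(x_i)\big)J_{x_i},\qquad Z=\mathcal K(\tau)+\|(\Sigma_n+\tau)^{-1/2}\xi\|_J^2 .$$
Given the design, the last term has mean at most $\|f^*-h\|_n^2+\sigma_0^2n^{-1}\operatorname{tr}\Sigma_n(\Sigma_n+\tau)^{-1}$. This trace is concave in $\Sigma_n$, so $\mathbb EZ\lesssim\mathcal K(\tau)+D/n$.

With $\psi_k(z)=(1-(1-\eta z)^k)/z$, the iterates satisfy
$$h_k=h-(I-\eta\Sigma_n)^kh+\psi_k(\Sigma_n)\xi .$$
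For $k\le\bar k$ we have $(z+\tau)\psi_k(z)\le2$ on $[0,1]$. So $\|h_k\|_J\le\|h\|_J+2\sqrt{Z/\tau}$, which proves (ii). Also $(z+\tau)(1-\eta z)^{2\bar k}\lesssim\tau$. Thus $\|(\Sigma_n+\tau)^{1/2}(h_{\bar k}-h)\|_J^2\lesssim Z$, and (13) gives (i).

For (iii), fix a design satisfying (13). Let $V$ be spanned by the eigenvectors of $\Sigma_n$ with eigenvalue at least $\tau$. By (13) and the min–max principle, $D'=\dim V$ is at least the number of eigenvalues of $\Sigma$ above $2\tau$. So $D'\gtrsim D$. Inequality (13) also gives $\|v\|_p^2\ge\frac35\langle v,\Sigma_nv\rangle$ for $v\in V$.

Given the design, $h_k$ is Gaussian with covariance $\sigma_0^2n^{-1}\psi_k(\Sigma_n)^2\Sigma_n$. Its components $v\in V$ and $v^\perp\in V^\perp$ are independent. Condition on $v^\perp$, and let $v_0$ be the $L^2(p)$ projection of $f^*-v^\perp$ onto $V$. Then
$$\|h_k-f^*\|_p^2\ge\|v-v_0\|_p^2\ge\tfrac35\|G\|_J^2,\qquad G=\Sigma_n^{1/2}(v-v_0).$$
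For $k\ge\bar k$, the vector $G$ has $D'$ independent Gaussian coordinates, each of variance at least $\varsigma=(1-\exp(-\eta))^2\sigma_0^2/n$. Whatever its mean, $\mathbb E\exp(-\|G\|_J^2/\varsigma)\le3^{-D'/2}$. Hence
$$\Pr\big[\|G\|_J^2\le\varsigma D'/4\big]\le\exp(-D'/4).$$
Since $D'$ grows at least as a power of $n$, a union bound over $k\le n^\alpha$ proves (iii). ∎
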